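# Solving the Min-Max Problem of Submodular Functions in Pure Strategies: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing one subset of an $n$-element ground set so as to minimise the largest of $m$ non-negative submodular functions, using only function values. This is the submodular-concave min-max problem in which the maximiser mixes $m$ scenarios after seeing the chosen set. We show that, for polynomially many scenarios, the exponent of its approximability is exactly $1/3$. For every $\epsilon>0$, we give a randomised polynomial-time algorithm with ratio $O(n^{1/3+\epsilon}\log 2m)$. In quasi-polynomial time, the factor $n^\epsilon$ becomes polylogarithmic. Conversely, ratio $n^{1/3-\epsilon}$ requires $\exp(\Omega(n^{3\epsilon}))$ queries, even if a saddle point is known to exist. Neither monotonicity nor symmetry is assumed.

## 1. Introduction

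The subject of this paper is the mixed-integer problem

$$\mathrm{OPT}=\min_{S\subset[n]}\ \max_{y\in\mathcal Y}f(S,y),\qquad f(S,y)=\sum_{i=1}^m y_if_i(S).\tag{1}$$

Here $\mathcal Y$ is the probability simplex and each $f_i$ is non-negative and submodular, so the inner maximum is $\max_i f_i(S)$. Examples include graph and hypergraph $s$-$t$ cuts under several weight scenarios, and image segmentation under several energy models. Subtracting each function's minimum shows that (1) also covers min-max regret for arbitrary submodular costs.

Farzin et al. (2026) proposed solving submodular-concave problems by finding a saddle point of the Lovász extension and cutting it at a random threshold $\tau$. Their guarantee controls $\max_yE_\tau f(S_\tau,y)$, so the maximiser must move without seeing the set. Indeed, the value of this relaxation is the mixed-strategy value (Li et al., 2026). This leaves open how well one can solve (1) itself.

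Two guarantees are elementary. Minimising $\sum_if_i$ gives ratio $m$, and the most probable threshold set gives ratio $n+1$. The better published bounds known to us require more structure. Charikar et al. (2017) obtain $O(\sqrt n)$ when the $f_i$ are the weights of cut edges at individual vertices. Mualem et al. (2024) obtain $O(\sqrt n)$, times the ratio of the inner maximisation, when the objective is jointly submodular in both players' sets. Iyer (2020) treats monotone functions under constraints.

The known lower bounds might suggest that $\sqrt n$ is the answer. An $\Omega(\sqrt{n/\log n})$ barrier holds for submodular sparsest cut, load balancing and cardinality-constrained minimisation (Svitkina and Fleischer, 2011). It also holds for cooperative cuts (Jegelka and Bilmes, 2017), which are instances of (1) with exponentially many implicit scenarios.

We show that the answer for polynomially many scenarios is instead $n^{1/3}$ (Theorems 3.6 and 3.7). The reason is as follows. A random threshold is good for each scenario in expectation, but its cost need not concentrate. In a lifted relaxation, we can perturb $n^{2/3}$ marginals by about $n^{-1/3}$, independently in weakly correlated regions, at constant cost. This produces concentration at scale $n^{1/3}$, except on strongly correlated clusters with more than $n^{1/3}$ elements near the threshold. There are only $O(n^{1/3})$ such clusters, and we deal with them by conditioning.

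We build on several established ideas:

- lifted relaxations (Sherali and Adams, 1990), and their conditioning and reweighting (Barak et al., 2011, 2017);
- generating constraints during rounding (Carr et al., 2000);
- region growing (Awerbuch and Peleg, 1990) and Lipschitz partitions of unity (Lee and Naor, 2005);
- the self-bounding property of submodular functions (Vondrák, 2010).

*Outline:* Section 2 sets up the tools, and Section 3 states the algorithm and both bounds. Section 4 describes the hard example. Section 5 lists open questions. Appendix A collects known results, and Appendix B contains the proofs.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\chi_S$ for the indicator vector of $S$, and $\ell=\lceil\log_2n\rceil+1$. Intervals chosen by the algorithm have the form $[a,b)$, and $|I|$ is the length of $I$. For the upper bound, $n$ exceeds a sufficiently large absolute constant. Smaller instances are solved by enumeration.

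## 2. Preliminaries

### 2.1. Min-Max Problems and Saddle Points

A pair $(S^*,y^*)$ is a *saddle point* if $f(S^*,y)\le f(S^*,y^*)\le f(S,y^*)$ for all $S$ and all $y\in\mathcal Y$. A set $T$ has *ratio* $\alpha$ if $\max_if_i(T)\le\alpha\,\mathrm{OPT}$. A query at $S$ returns $f_1(S),\dots,f_m(S)$. Running times count queries, arithmetic operations, and draws of uniform or Gaussian variables.

Fix $\delta\in[n^{-1/20},\ell^{-3}]$ and put

$$\rho=n^{1/3},\quad \Gamma=\frac{\delta^4}{8\ln n},\quad\gamma=\delta^5,\quad\Delta=\delta^6,\quad r=\delta^7,\quad w=\frac{\delta^{10}}\rho,\quad\zeta=n^{-3}.$$

Let $\kappa=\lceil\ln n/\ln(1/\delta)\rceil$. Then $\delta^\kappa\le1/n$ and $\kappa\le\ell$.

### 2.2. Submodular Functions and Separation Costs

A function $h$ is *submodular* if $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$ for all $A,B$. We call it *normalised* if, in addition, $0\le h\le n^3$ and $h(\emptyset)=h([n])=0$. The proof of Theorem 3.6 reduces (1) to such functions, and $h$ will always denote one. Its Lovász extension is

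$$h^L(z)=\int_{-\infty}^{\infty}h(\{v:z_v>t\})\,dt,\qquad z\in\mathbb R^n.$$

It is convex and positively homogeneous, and satisfies $h^L(\chi_S)=h(S)$ and $h^L(z)\le2n^3\|z\|_\infty$. Given $z$, the greedy algorithm finds $G$ with $\langle G,z\rangle=h^L(z)$ and $\langle G,\chi_S\rangle\le h(S)$ for all $S$ (Lovász, 1983).

**Definition 2.1.** For disjoint $P,Q\subset[n]$, and for $U,T\subset[n]$, let

$$\sigma(P,Q)=\min\{h(S):P\subset S\subset[n]\setminus Q\},\qquad h_U(T)=\sigma(T\cap U,\,U\setminus T).$$

Thus $h_U(T)$ is the least cost of a set agreeing with $T$ on $U$. Partial minimisation preserves submodularity, so $h_U$ is submodular on $2^U$. It vanishes at $\emptyset$ and $U$, and $h_U^L(z|_U)\le h^L(z)$.

**Lemma 2.2.**

1. In each argument, $\sigma$ is monotone and subadditive. It vanishes if either argument is empty.
2. If $z_u-z_v\ge b>0$ for all $u\in P$, $v\in Q$, then $\sigma(P,Q)\le h^L(z)/b$.
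3. If a random $U'\subset U$ contains each point of $U$ with probability at least $1-\eta>1/2$, then $h_U(T)\le E[h_{U'}(T)]/(1-2\eta)$.
4. For disjoint sets $B_j$, we have $\sum_j\big(h_U(T)-h_{U\setminus B_j}(T)\big)\le2h_U(T)$.

### 2.3. Pseudo-Measures

Let $s=(s_1,\dots,s_n)$ be Boolean variables and let $\bar s_v=1-s_v$. A *conjunction* is a product of literals $s_v$ or $\bar s_v$. The empty product is $1$.

**Definition 2.3.** A *pseudo-measure* of degree $D$ is a linear functional $\nu$ on polynomials of degree at most $D$ on $\{0,1\}^n$. It is non-negative on conjunctions of at most $D$ literals, and $\nu(1)\le1$.

On any $D$ coordinates, $\nu$ is a genuine measure. We always have $D\ge4$, and write

$$x_v=\nu(s_v),\qquad q(u,v)=\nu(s_u\bar s_v),\qquad d(u,v)=q(u,v)+q(v,u).$$

We call the $x_v$ *marginals*. The function $d$ is a pseudometric bounded by $1$, and

$$2q(u,v)=d(u,v)+x_u-x_v.\tag{2}$$

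Let $\omega$ be a non-negative combination of conjunctions of at most two literals, with $\nu(\omega)\le1$. The *reweighting* $\nu^\omega(p)=\nu(\omega p)$ is a pseudo-measure of degree $D-2$.

For a polynomial $\omega$ that is non-negative on the cube, consider the inequality

$$h^L\big(\nu(\omega s)\big)\le\nu(\omega)+\zeta,\tag{3}$$

where $\nu(\omega s)$ is the vector with entries $\nu(\omega s_v)$. It holds when $\nu$ is a point mass at a set $S$ with $h(S)\le1$. We call $\nu$ *admissible* for $h$ if (3) holds for every conjunction of at most two literals.

### 2.4. Local and Gaussian Smoothing

The marginals will be perturbed using the following functions.

**Lemma 2.4.** Given $d$, one can find in expected polynomial time functions $\psi_j:[n]\to[0,1]$ with $\sum_j\psi_j\equiv1$ and

$$\sum_j|\psi_j(u)-\psi_j(v)|\le\delta^{-8}d(u,v).$$

Their supports have diameter at most $r/2$ and form $\ell$ families, each consisting of disjoint sets.

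To certify that the perturbation is cheap, we use random weights. For $X\subset[n]$ with $|X|\le\rho^2$ and independent standard Gaussians $g_v$, put

$$p_g=\frac1\rho\sum_{v\in X}g_v(2s_v-1),\qquad\omega_g=1+\delta p_g+(\delta p_g)^{12\kappa}.\tag{4}$$

The polynomial $1+t+t^{12\kappa}$ is non-negative on $\mathbb R$, so $\omega_g\ge0$. We call $X$ *sound* for $(\nu,h)$ if

$$E_g\big[h^L(\nu(\omega_gs))-\nu(\omega_g)\big]\le1.$$

## 3. Main Results

We first describe the rounding, then bound its cost, and finally state the lower bound. All proofs appear in Appendix B.

### 3.1. Rounding Framework

The recursion rests on a way to enlarge a gap between marginals from $\Delta$ to $\Gamma\gg\Delta$.

**Lemma 3.1.** Suppose $P\cup Q\ne\emptyset$ and $x_u-x_v\ge\Delta$ for all $u\in P$, $v\in Q$. One can efficiently find $u\in P\cup Q$ and a reweighting $\nu^\omega$ whose marginals $x'$ satisfy:

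- if $u\in P$, then $x'_v\le x'_u-\Gamma$ for all $v\in Q$;
- if $u\in Q$, then $x'_v\ge x'_u+\Gamma$ for all $v\in P$;
- $|x'_a-x'_b|\le\Gamma/4$ whenever $d(a,b)\le r$.

The coefficients of the conjunctions in $\omega$ sum to at most $\delta^{-2}$.

We say that a point is in, above or below an interval if its marginal is. Write $U[I]=\{v\in U:x_v\in I\}$.

**Algorithm 1: Round$(\nu,U,J)$.** The input is a pseudo-measure, a set $U\subset[n]$ and an interval $J$ of length $\gamma$. The *size* of the call is $k=|U[J]|$. Put $N=1+\lfloor k/\rho^2\rfloor$.

1. Choose $J'\subset J$ of length $3\Delta$ with $|U[J']|\le6\delta k$. Construct the $\psi_j$ of Lemma 2.4.
2. Perform the following steps on two *sides*: the top third of $J'$ (superscript $+$) and its bottom third (superscript $-$).
   - (a) In that third, choose an interval $I$ of length $\Delta/N$ such that $X=U[I]$ has at most $k/N$ points.
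   - (b) Draw $\tau$ uniformly among the points of the middle half of $I$ for which $W=\{v\in U:|x_v-\tau|\le2w\}$ has at most $16wk/\Delta$ elements.
   - (c) Start with $C=H=\emptyset$. While some $c\in W\setminus H$ has more than $\rho$ points of $W\setminus H$ within distance $r$, add the centre $c$ to $C$ and those points to $H$.
   - (d) Draw independent $\xi_j$, uniform on $[-1,1]$. Put $\tilde x=x+w\sum_j\xi_j\psi_j$ and $T=\{v\in U:\tilde x_v>\tau\}$.
3. Compute $F=\mathrm{Separate}(\nu,U[J'],C^+,C^-)$.
4. Return $(F\cup T^+)\cap T^-$.

**Algorithm 2: Separate$(\nu,R,P,Q)$.** All points of $R$ start unlabelled. While $P\cup Q\ne\emptyset$, repeat:

1. Obtain $u$ and $\omega$ from Lemma 3.1. In this iteration, positions refer to $x'$.
2. If $u\in P$, choose $J\subset(x'_u-3\Gamma/4,\ x'_u-\Gamma/4)$ of length $\gamma$ such that $R$ has no more points in $J$ than above it. Compute $A=\mathrm{Round}(\nu^\omega,R,J)$. Give label $1$ to the unlabelled points of $A$. Delete from $R$ the points above $J$.
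3. If $u\in Q$, choose $J\subset(x'_u+\Gamma/4,\ x'_u+3\Gamma/4)$ of length $\gamma$ such that $R$ has no more points in $J$ than below it. Compute $A=\mathrm{Round}(\nu^\omega,R,J)$. Give label $0$ to the unlabelled points of $R\setminus A$. Delete from $R$ the points below $J$.
4. Delete $u$ from $P$ or $Q$.

At the end, return the points labelled $1$.

A *run* is the execution of $\mathrm{Round}(\mu,[n],[\frac12,\frac12+\gamma))$ for a pseudo-measure $\mu$ of degree $14\kappa+1$. Below, a *call* always means a call of Round.

**Lemma 3.2.** All choices in a run can be made, and each $\tau$ is drawn from a set of measure at least $|I|/4$. The output of each call contains all points of $U$ above $J$ and none below it. The recursion has depth at most $\kappa$ and at most $6\rho$ sides, and $\sum_{\rm sides}1/|I|\le10\rho/\Delta$. If every pseudo-measure in the run is admissible for $h$, the final output $\hat T$ satisfies

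$$h(\hat T)\le\sum_{\rm sides}\Big(h_{X\setminus H}(T)+\frac{32}{|I|}\Big).\tag{5}$$

### 3.2. Upper Bound

The clusters in $H$ do not contribute to (5). The next lemma bounds the effect of the small clusters that remain.

**Lemma 3.3.** Let $\nu$ be admissible for $h$. Suppose $d(u,v)\ge\zeta$ and $x_u-x_v\ge-d(u,v)/\rho$ for all $u\in P$, $v\in Q$. Then $\sigma(P,Q)=O(\ell^4|P\cup Q|)$.

Together with smoothing, this yields an exponential moment bound for each side.

**Lemma 3.4.** Fix a side, and condition on everything preceding the draws of $\tau$ and $\xi$. Suppose $\nu$ is admissible and $X$ is sound for $h$. Let

$$X'=\{v\in X\setminus H:|\tilde x_v-\tau|>\zeta\},\qquad Z=h_{X'}(T),\qquad a=24\ell/w.$$

Then $E\,e^{Z/a}\le\exp\big(96/(a|I|)\big)$.

We do not impose (3) for all weights in advance. Instead, given normalised $h_1,\dots,h_m$, we *test* a run. On every side and for every $h_i$, we check (3) for all conjunctions of at most two literals. We also check it for $n^8$ independent weights $\omega_g$, skipping draws with $\|g\|_\infty>n$.

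**Proposition 3.5.** Let $\alpha=25\,\ell\,\delta^{-10}n^{1/3}\ln(8m)$. For every $\mu$, with probability at least $1/2$, either the test finds a violation of (3) or $\max_ih_i(\hat T)\le\alpha$.

A violation lets us move $\mu$ closer to the point mass at an optimal set. Iterating gives the main theorem.

**Theorem 3.6.** For every $\epsilon\in(0,1/2]$, there is a randomised algorithm for Problem (1), with expected running time $m^{O(1)}n^{O(1/\epsilon)}$, that always returns a set $T$ with

$$\max_if_i(T)\le O_\epsilon\big(n^{1/3+\epsilon}\log2m\big)\cdot\mathrm{OPT}.$$

Expected time $m^{O(1)}n^{O(\log n/\log\log n)}$ suffices for ratio $O(n^{1/3}\log^{31}n\,\log2m)$.

### 3.3. Lower Bound

**Theorem 3.7.** Let $5\le K\le n$ be an integer and $m=K+2$. Suppose a randomised algorithm makes at most $M$ queries. Suppose also that, on every instance of (1) having a saddle point, it achieves a ratio below $K/4$ with probability at least $1/2$. Then

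$$M\ge\frac{\exp(n/K^3)}{2(K+1)}-2.$$

Scenarios can be duplicated. Hence polynomially many queries cannot improve on ratio $\Omega(\min\{m,(n/\log n)^{1/3}\})$. For polynomial $m$, Theorem 3.6 and the elementary ratio $m$ match this up to $n^\epsilon$. For quasi-polynomial algorithms, the two theorems match up to polylogarithmic factors.

## 4. A Hard Example

The example behind Theorem 3.7 combines parallel paths, as in Jegelka and Bilmes (2017), with hidden-set penalties in the style of Svitkina and Fleischer (2011).

Let $b=\lfloor n/K\rfloor$ and ignore $n-Kb$ elements. A set is then a sequence $S_1,\dots,S_K\subset[b]$. Put $S_0=[b]$, $S_{K+1}=\emptyset$ and $\phi(A)=\min\{|A|,b-|A|\}$. For $0\le i\le K$, define

$$f_i(S)=\frac{|S_i\setminus S_{i+1}|+\phi(S_i)+\phi(S_{i+1})}b,\tag{6}$$

and let $f_{K+1}\equiv4/K$. Every $S$ has an index with $|S_i|\ge b/2\ge|S_{i+1}|$. At that index, $|S_i\setminus S_{i+1}|\ge|S_i|-|S_{i+1}|$ gives $f_i(S)\ge1$.

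To plant a cheap set, draw independent uniform $t_1,\dots,t_b\in\{0,\dots,K\}$ and let $R_i=\{j:t_j\ge i\}$. The *planted instance* replaces $\phi$ on layer $i\in[K]$ by

$$\phi_i(A)=\min\{\phi(A),\ |A\triangle R_i|+b/K\}.$$

The set $R=(R_1,\dots,R_K)$ spreads its cost over all scenarios, but a query is very unlikely to notice the change.

## 5. Conclusions and Future Work

For polynomially many scenarios, the pure-strategy submodular min-max problem has approximability exponent $1/3$. Assuming that a saddle point exists does not lower this exponent.

The algorithm is a complexity result, and its polynomial running time has high degree. It would be useful to find a practical method, and to remove the factor $n^\epsilon$ in polynomial time. The upper bound does not cover a general concave maximiser. Cooperative cuts show that some restriction on the maximiser is necessary, and it remains open which other classes admit ratios below $\sqrt n$. An online counterpart is also open.

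## Appendix A. Complementary Materials

**Lemma A.1** (Călinescu et al., 2001; Fakcharoenphol et al., 2003). There is an absolute constant $C_0\ge1$ with the following property. Given a pseudometric on at most $n$ points, $R>0$ and $\eta\in(0,1)$, one can efficiently sample disjoint clusters of diameter at most $R$ and mutual distance at least $\eta R/(C_0\ell)$. Each point is covered with probability at least $1-\eta$.

This is the usual padded partition with the unpadded points deleted.

**Lemma A.2** (Boucheron et al., 2013, Theorem 6.19). Let $Z\ge0$ be a bounded function of independent variables $\xi_j$. For each $j$, let $Z_j\le Z$ be a non-negative function of the variables other than $\xi_j$. If $\sum_j(Z-Z_j)^2\le aZ$, then $E\,e^{Z/a}\le e^{2EZ/a}$.

The last tool is a version of the Sudakov–Fernique inequality. We include the standard interpolation proof (Müller, 2001; Chatterjee, 2005).

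**Lemma A.3.** Let $A,B$ be Gaussian vectors in $\mathbb R^X$ with equal means. If $\mathrm{Var}(A_u-A_v)\le\mathrm{Var}(B_u-B_v)$ for all $u,v$, then $E\,h_X^L(A)\le E\,h_X^L(B)$.

*Proof.* By its integral formula, $h_X^L$ is submodular on the lattice $\mathbb R^X$ and invariant under adding constants. A mollification $\varphi$ therefore has non-positive mixed second derivatives, and the rows of its Hessian sum to zero. Let $Y_t$ be Gaussian with the common mean and covariance $(1-t)\mathrm{Cov}A+t\,\mathrm{Cov}B$. Then

$$\begin{aligned}\frac d{dt}E\varphi(Y_t)&=\frac12\sum_{u,v}(\mathrm{Cov}B-\mathrm{Cov}A)_{uv}\,E\,\partial_{uv}\varphi(Y_t)\\&=-\frac14\sum_{u\ne v}\big(\mathrm{Var}(B_u-B_v)-\mathrm{Var}(A_u-A_v)\big)E\,\partial_{uv}\varphi(Y_t)\ge0.\end{aligned}$$

Since $h_X^L$ is Lipschitz, its mollifications converge uniformly. ∎

## Appendix B. Proofs of Lemmas, Propositions, and Theorems

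### Proof of Lemma 2.2

For part 1, non-negativity and submodularity give $h(A\cup B),h(A\cap B)\le h(A)+h(B)$. Taking the union or intersection of optimal separating sets proves subadditivity. The other claims are immediate.

For part 2, the level sets of $z$ separate $P$ from $Q$ over an interval of length at least $b$.

For part 3, let $S$ attain $h_{U'}(T)$ and put $z=E\chi_S$. Then $z\ge1-\eta$ on $T\cap U$ and $z\le\eta$ on $U\setminus T$. Convexity gives $h^L(z)\le Eh_{U'}(T)$. Now apply part 2.

For part 4, assume $T\subset U$. Choose $T_j\subset U$, agreeing with $T$ outside $B_j$, with $h_U(T_j)=h_{U\setminus B_j}(T)$. By submodularity,

$$h_U(T)-h_U(T_j)\le[h_U(T)-h_U(T\cup T_j)]+[h_U(T)-h_U(T\cap T_j)].$$

The sets $T_j\setminus T$ are disjoint. By diminishing returns, the first brackets sum to at most $h_U(T)-h_U(T\cup\bigcup_jT_j)\le h_U(T)$. Complementation gives the same bound for the second brackets. ∎

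### Proof of Lemma 2.4

Sample $\ell$ independent families from Lemma A.1, with diameter $r/4$ and $\eta=1/2$. They cover all points with probability at least $1/2$. Repeat until they do.

With $r'=r/(8C_0\ell)$, give each cluster $A_j$ the function $\varphi_j(v)=\max\{0,1-2d(v,A_j)/r'\}$. Within a family, the supports are disjoint. Every support has diameter at most $r/4+r'\le r/2$. Moreover, $\sum_j\varphi_j\ge1$ and

$$\sum_j|\varphi_j(u)-\varphi_j(v)|\le4\ell\,d(u,v)/r'.$$

Setting $\psi_j=\varphi_j/\sum_i\varphi_i$ at most doubles this bound. Finally, $8\ell/r'\le\delta^{-8}$. ∎

### Proof of Lemma 3.1

Choose $u\in P\cup Q$ minimising $\Phi(u)=\sum_{c\in P\cup Q}e^{-d(u,c)/\delta^2}$. After complementing all variables if necessary, assume $u\in P$. Let $\pi(c)=e^{-d(u,c)/\delta^2}/\Phi(u)$. The entropy of $\pi$ is $\delta^{-2}E_\pi d(u,c)+\ln\Phi(u)$, and $\Phi(u)\ge1$. Hence $E_\pi d(u,c)\le\delta^2\ln n$.

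Put $\beta=1/(\delta^2\ln n)$ and

$$\omega=\tfrac12s_u\Big(1+\beta\sum_c\pi(c)\bar s_c\Big).$$

Then $\nu(\omega)\le1$, and the coefficients sum to at most $\delta^{-2}$. In particular, $|x'_a-x'_b|\le\delta^{-2}d(a,b)$. This gives the third claim, since $\delta^{-2}r\le\Gamma/4$.

For $v\in Q$,

$$x'_u-x'_v=\tfrac12q(u,v)+\tfrac\beta2E_\pi\nu(s_u\bar s_c\bar s_v),\tag{7}$$

and both terms are non-negative. If $d(u,v)\ge\delta^4$, then (2) shows that the first term is at least $\delta^4/4\ge\Gamma$.

Otherwise, let $Y=d(v,c)-d(u,c)$, so $|Y|\le\delta^4$. The choice of $u$ and Hoeffding's lemma give

$$1\le\Phi(v)/\Phi(u)=E_\pi e^{-Y/\delta^2}\le\exp\big(-\delta^{-2}E_\pi Y+\delta^4/2\big).$$

Thus $E_\pi Y\le\Delta/2$. By (2),

$$E_\pi\nu(s_u\bar s_c\bar s_v)\ge E_\pi[q(u,c)-q(v,c)]=\tfrac12(x_u-x_v-E_\pi Y)\ge\Delta/4.$$

The second term of (7) is therefore at least $\beta\Delta/8=\Gamma$. ∎

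### Proof of Lemma 3.2

*The choices.* The intervals $J'$ and $I$ exist by averaging, and $|X|\le k/N\le\rho^2$. Since $N\le2\rho$, we have $8w<|I|$, so $W\subset X$. For a uniform point in the middle half of $I$,

$$E|W|\le\frac kN\cdot\frac{4w}{|I|/2}=\frac{8wk}\Delta.$$

By Markov's inequality, the permitted thresholds have measure at least $|I|/4$. The middle third of $J'$ separates $C^+$ from $C^-$, so Lemma 3.1 applies.

In Separate, the permitted range contains $\ell$ consecutive intervals of length $\gamma$, because $\ell\gamma<\Gamma/2$. If none were suitable, the number of points passed would more than double at each interval. It would reach $2^\ell-1>n$, which is impossible.

Points of $U$ above $J'$ belong to both $T^\pm$, and points below $J'$ belong to neither. This proves the claim about the output of a call.

*The recursion.* The size of each child is at most the number of points then deleted from $R$. The children of a call of size $k$ thus have total size at most $6\delta k\le\sqrt\delta\,k$. Their number is

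$$|C^+|+|C^-|\le\frac{32wk}{\Delta\rho}\le\frac k{\rho^2}.$$

At depth $\kappa$, sizes are at most $\sqrt n<\rho^2$, so there are no further children. Every pseudo-measure used therefore has degree at least $12\kappa+1$. All sizes sum to at most $2n$. Hence there are at most $1+2\rho\le3\rho$ calls, and $\sum_{\rm calls}N\le5\rho$. This gives the bounds on sides.

*The set $F$.* We claim that $H^+\subset F$ and $H^-\cap F=\emptyset$. Let $v\in H^+$ be within distance $r$ of $c\in C^+$. As long as $v$ is unlabelled, it remains in $R$. In an iteration with $u\in Q$ that precedes the deletion of $c$, Lemma 3.1 places $v$ above $J$. So $v$ does not receive label $0$. In the iteration with $u=c$, it is again above $J$, and receives label $1$ if it is still unlabelled. The argument for $H^-$ is symmetric.

*The cost.* Let $A_i\subset R_i$ be the outputs of the children. Extend each to $\bar A_i\subset[n]$ of cost $h_{R_i}(A_i)$, and form

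$$\bar A_1\circ_1\big(\bar A_2\circ_2(\cdots\emptyset)\big).$$

Here $\circ_i$ is union if iteration $i$ used a point of $P$, and intersection otherwise. A point outside $R_i$ was labelled earlier, so its membership in $\bar A_i$ is irrelevant. The displayed set thus agrees with $F$ on $U[J']$. It follows that $h_{U[J']}(F)\le\sum_ih_{R_i}(A_i)$.

Now extend $F$ optimally from $U[J']$, and $T^\pm$ optimally from $U\setminus H^\pm$. The set $(\bar F\cup\bar T^+)\cap\bar T^-$ agrees with the output of the call on $U$, for the following reasons:

- outside $U[J']$, the sets $T^+$ and $T^-$ agree, so $\bar F$ is irrelevant;
- on $H^+\subset F$, the set $\bar T^+$ is irrelevant;
- on $H^-$, which misses $F\cup T^+$, the set $\bar T^-$ is irrelevant.

By induction, $h(\hat T)\le\sum_{\rm sides}h_{U\setminus H}(T)$.

Finally, consider $u\in T$ and $v\in U\setminus T$, not both in $X$. Then $x_u-x_v\ge|I|/4-w\ge|I|/8$. Admissibility gives $h^L(x)\le2$. Parts 1 and 2 of Lemma 2.2 yield $h_{U\setminus H}(T)\le h_{X\setminus H}(T)+32/|I|$, which proves (5). ∎

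### Proof of Lemma 3.3

For $U\subset P\cup Q$, abbreviate $\sigma(U)=\sigma(P\cap U,Q\cap U)$. Let $K(R)$ be the maximum of $\sigma(U)/|U|$ over non-empty $U$ of diameter at most $R$. Then $K(R)=0$ for $R<\zeta$. With $\eta=1/(36\ell)$, we show that, for $R\ge\zeta$,

$$K(R)\le\frac{K(R/2)+O(\ell^3)}{1-6\eta}.\tag{8}$$

Iterating at most $3\ell$ times gives $K(1)=O(\ell^4)$, as required.

Fix $U$ of diameter at most $R$ and a point $c\in U$. On $U$, define

$$q_0(u,v)=\nu(\bar s_cs_u\bar s_v),\qquad q_1(u,v)=\nu(s_cs_u\bar s_v),\qquad a_v=\nu(\bar s_cs_v).$$

The functions $d_i(u,v)=q_i(u,v)+q_i(v,u)$ are pseudometrics, and $d=d_0+d_1$. Put $\theta=\eta/(C_0\ell)$ and $b=\eta\theta R/16$. Then $R/b=O(\ell^3)$, so $R/\rho\le b$. For $u\in P\cap U$ and $v\in Q\cap U$,

$$q_0(u,v)-q_0(v,u)=a_u-a_v,\qquad q_1(u,v)-q_1(v,u)\ge a_v-a_u-b.\tag{9}$$

The vector $z=\nu(\bar s_cs_us)$ satisfies $z_u-z_v=q_0(u,v)$. By admissibility, $h^L(z)\le R+\zeta\le2R$. Likewise, $z=\nu(s_c\bar s_vs)$ satisfies $z_u-z_v=q_1(u,v)$ and $h^L(z)\le2R$. For $P'\subset P\cap U$ and $Q'\subset Q\cap U$, Lemma 2.2 therefore gives

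$$\sigma(P',Q')\le\begin{cases}2R|P'|/b&\text{if }q_0\ge b\text{ on }P'\times Q',\\2R|Q'|/b&\text{if }q_1\ge b\text{ on }P'\times Q'.\end{cases}\tag{10}$$

Apply Lemma A.1 to each of $d_0,d_1$, obtaining clusters of diameter at most $R/4$ and separation at least $\theta R/4$. Also group the points into *slabs* according to $a_v$, using a randomly shifted grid of spacing $\theta R/8$. Discard points in the first $\eta$-fraction of their grid interval. The set $U'$ surviving all three constructions contains each point with probability at least $1-3\eta$.

For surviving $u\in P$ and $v\in Q$, (9) has two consequences.

- In different slabs, $|a_u-a_v|\ge2b$. So $q_0(u,v)\ge b$ if $u$ is in the higher slab, and $q_1(u,v)\ge b$ otherwise.
- In the same slab but different $d_i$-clusters, $2q_i(u,v)\ge\theta R/4-\theta R/8-b\ge2b$.

Assemble $U'$ by adding its slabs in increasing order. When slab $V$ is added to the union $V'$ of the lower slabs, (10) gives

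$$\begin{aligned}\sigma(V\cup V')&\le\sigma(V)+\sigma(V')+\sigma(P\cap V,Q\cap V')+\sigma(P\cap V',Q\cap V)\\&\le\sigma(V)+\sigma(V')+2R|V|/b.\end{aligned}$$

Split a slab $V$ into sets $V_j$ according to the $d_0$-clusters. Then

$$\sigma(V)\le\sum_j\big[\sigma(V_j)+\sigma(P\cap V_j,\ Q\cap(V\setminus V_j))\big]\le\sum_j\sigma(V_j)+2R|V|/b.$$

Splitting each $V_j$ by the $d_1$-clusters works in the same way, with the roles of $P$ and $Q$ exchanged. The resulting cells have $d$-diameter at most $R/2$. Hence $\sigma(U')\le(K(R/2)+6R/b)|U|$. Part 3 of Lemma 2.2 proves (8). ∎

### Proof of Lemma 3.4

*Step 1: Gaussian perturbations are cheap.* Let $e$ be $1$ or a variable $s_v$, and let $j\le12\kappa$. Expanding,

$$\nu(p_g^je)=\rho^{-j}\sum_{v_1,\dots,v_j\in X}g_{v_1}\cdots g_{v_j}\ \nu\Big(e\prod_{i=1}^j(2s_{v_i}-1)\Big).$$

Each value of $\nu$ here lies in $[-1,1]$, and all mixed moments of $g$ are non-negative. Since $|X|\le\rho^2$,

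$$E\,\nu(p_g^je)^2\le E\Big(\rho^{-1}\sum_{v\in X}g_v\Big)^{2j}\le(2j)^j.$$

As $24\kappa\delta\le1$, we obtain

$$E\,\nu\big((\delta p_g)^{12\kappa}e\big)^2\le\delta^{12\kappa}\le n^{-12},\qquad E\,\nu(\omega_ge)^2\le4.\tag{11}$$

These estimates use neither admissibility nor soundness.

Let $B=x+\delta\nu(p_gs)$. By (11), $E\|B-\nu(\omega_gs)\|_\infty\le n^{-5}$ and $E\nu(\omega_g)\le1+n^{-6}$. Soundness and subadditivity of $h^L$ give $Eh^L(B)\le3$. For $u,v\in X$, the coefficient of $g_u$ in $B_u-B_v$ is

$$\frac\delta\rho\,\nu\big((2s_u-1)(s_u-s_v)\big)=\frac\delta\rho\,d(u,v).$$

Now let $A=x+3w\sum_jg'_j\psi_j$, with independent standard Gaussians $g'_j$. By Lemma 2.4, the standard deviation of $A_u-A_v$ is at most $3\delta^2d(u,v)/\rho$. This is at most that of $B_u-B_v$. Lemma A.3 yields $Eh_X^L(A|_X)\le3$.

Put $\eta=1/(4\ell)$. Let $\xi'_j$ be independent and uniform on $[-1-\eta,1+\eta]$, and set $z=x+w\sum_j\xi'_j\psi_j$. In the convex order, a centred variable in $[-2,2]$ is dominated by a uniform sign times $2$. That is in turn dominated by $3g'_j$, since $3E|g'_j|\ge2$. Convexity thus gives

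$$\int\Phi(t)\,dt=Eh_X^L(z|_X)\le3,\qquad\text{where }\Phi(t)=E\,h_X(\{z>t\}).$$

*Step 2: Every threshold has a moderate mean.* Let $\Psi(t)=E_\xi h_X(\{\tilde x>t\})$ and fix $|c|\le\eta$. The law of $\xi'_j+c$ is a mixture in which the law of $\xi_j$ has weight $1/(1+\eta)$. We can therefore couple the variables so that $\xi'_j+c=\xi_j$ with probability at least $1-\eta$, using coins independent of $\xi$.

Each point lies in at most $\ell$ supports, and $\sum_j\psi_j=1$. So, given $\xi$, we have $z_v+wc=\tilde x_v$ with probability at least $3/4$. Part 3 of Lemma 2.2 gives $\Psi(t)\le2\Phi(t-wc)$. Integrating over $t$, or averaging over $c$, yields

$$\int\Psi(t)\,dt\le6,\qquad\Psi(t)\le\frac{6}{2w\eta}=\frac a2\quad\text{for all }t.\tag{12}$$

*Step 3: Each variable has a bounded effect.* Fix $\tau$, and hence $W$ and $H$. Put

$$B_j=\mathrm{supp}(\psi_j)\cap(W\setminus H),\qquad Z_j=h_{X'\setminus B_j}(T).$$

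For points of $X\setminus W$, membership in $T$ and in $X'$ does not depend on $\xi$. Therefore $Z_j$ does not depend on $\xi_j$. Also $Z_j\le Z$.

Let $P=X'\cap T$ and $Q=X'\setminus T$. For $u\in P$ and $v\in Q$, Lemma 2.4 gives

$$2\zeta<\tilde x_u-\tilde x_v\le x_u-x_v+d(u,v)/\rho.$$

So Lemma 3.3 applies to all subsets of $P$ and $Q$. By (2), also $q(u,v)\ge d(u,v)/3$. Subadditivity gives

$$Z-Z_j\le\sigma(P\cap B_j,Q)+\sigma(P,Q\cap B_j).$$

Let $B_j^+$ consist of the points of $W\setminus H$ within distance $r/2$ of $B_j$. If non-empty, it lies within distance $r$ of a point of $W\setminus H$. Step 2(c) of Round therefore ensures $|B_j^+|\le\rho$. To bound $\sigma(P\cap B_j,Q)$, split $Q$ into three parts.

- The part outside $W$ is separated from $P$ by a gap $w$ in $x$. It costs at most $2/w$.
- The part in $B_j^+$ costs $O(\ell^4\rho)$ by Lemma 3.3.
- The rest is separated from each $u\in P\cap B_j$ by a gap $r/6$ in $\nu(s_us)$. It costs at most $12\rho/r$ in total.

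The term $\sigma(P,Q\cap B_j)$ is symmetric, using $\nu(\bar s_vs)$. Since $1/w=\rho\delta^{-10}$ dominates the other terms, $Z-Z_j\le5/w$.

*Step 4: Concentration.* Apply part 4 of Lemma 2.2 to each of the $\ell$ families of supports. This gives $\sum_j(Z-Z_j)\le2\ell Z$, and so $\sum_j(Z-Z_j)^2\le aZ$. As $Z\le h_X(T)$, Lemma A.2 and (12) imply

$$E[e^{Z/a}\mid\tau]\le e^{2\Psi(\tau)/a}\le1+4\Psi(\tau)/a.$$

The density of $\tau$ is at most $4/|I|$, so $E\Psi(\tau)\le24/|I|$. The lemma follows. ∎

### Proof of Proposition 3.5

Fix $h=h_i$. Define $Z$ on each side as in Lemma 3.4, setting $Z=0$ if its hypotheses fail. Those hypotheses are determined before the side draws $\tau$ and $\xi$. The products of $\exp((Z-96/|I|)/a)$, in execution order, thus form a supermartingale. By Markov's inequality,

$$\sum_{\rm sides}Z\le\sum_{\rm sides}\frac{96}{|I|}+a\ln(8m)\tag{13}$$

fails with probability at most $1/(8m)$. So (13) holds for all $i$ with probability at least $7/8$.

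On each side, $\tau$ is independent of $\tilde x$ and has density at most $8\rho/\Delta$. The probability that $X'\ne X\setminus H$ on some side is at most $6\rho\cdot\rho^2\cdot2\zeta\cdot8\rho/\Delta=o(1)$.

The test always detects an inadmissible pseudo-measure. Suppose some $X$ is unsound for $h_i$, and let $Y=h_i^L(\nu(\omega_gs))-\nu(\omega_g)$. Then $EY>1$, while $EY^2=O(n^7)$ by (11). Cauchy–Schwarz gives $\Pr(Y>1/2)=\Omega(n^{-7})$. Skipped draws have exponentially small probability, so the $n^8$ draws find a violation with probability $1-o(1)$.

Consequently, with probability at least $7/8-o(1)$, either a violation is found or (5) and (13) combine to give, for every $i$,

$$h_i(\hat T)\le1280\rho/\Delta+a\ln(8m)\le\alpha.\qquad∎$$

### Proof of Theorem 3.6

*Normalisation.* If $m>2^n$, enumerate all sets. Otherwise $\alpha<n^2$. Minimise $\sum_if_i$ in polynomial time (Grötschel et al., 1988). The minimum lies in $[\mathrm{OPT},m\,\mathrm{OPT}]$. If it is zero, we are done. Otherwise it supplies $O(\log2m)$ guesses for $\lambda$, one of which satisfies $\mathrm{OPT}\le\lambda\le2\,\mathrm{OPT}$.

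Keep $\emptyset$ and $[n]$ as candidates. If neither is optimal, fix an optimal $S^*$. By trying all pairs, we also guess $v_1\in S^*$ and $v_0\notin S^*$.

Let $f_i^0$ equal $f_i/\lambda$, except that its values at $\emptyset$ and $[n]$ are lowered to zero. This preserves submodularity, since neither set belongs to an incomparable pair. Define

$$h_i(S)=\min_{A\subset[n]}\big\{f_i^0(A)+n^2|A\triangle S|\big\}.$$

The expression in braces is jointly submodular in $(A,S)$. So $h_i$ is normalised and can be evaluated in polynomial time. For a correct guess, $h_i(S^*)\le1$. If $T\ne\emptyset,[n]$ and $h_i(T)<n^2$, then $h_i(T)=f_i(T)/\lambda$.

*Iteration.* Let $\mathcal M$ be the polytope of pseudo-measures of degree $14\kappa+1$ with $\mu(1)=\mu(s_{v_1})=1$ and $\mu(s_{v_0})=0$. Use the values on monomials as coordinates. Its description and squared diameter have size $n^{O(\kappa)}$. For a correct guess, it contains the point mass $\mu^*$ at $S^*$.

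Starting from any $\mu\in\mathcal M$, perform tested runs. Each output contains $v_1$ and omits $v_0$. If $\max_ih_i(\hat T)\le\alpha$, keep $\hat T$ as a candidate and stop. In that case $\max_if_i(\hat T)\le\alpha\lambda$.

If instead a violation is found, let $\Omega\ge0$ be the product of the violating weight and the weights on its recursion path. Let $G$ be the greedy vector of the violating $h_i$ at $\mu(\Omega s)$. The linear functional

$$\Lambda(\mu')=\mu'\big(\Omega\,(\langle G,s\rangle-1)\big)$$

satisfies $\Lambda(\mu)>\zeta$. For a correct guess, $\Lambda(\mu^*)\le0$. Its norm is $n^{O(\kappa)}$, by Lemma 3.1 and the bounds $\|g\|_\infty\le n$ and $\|G\|_\infty\le n^3$.

Project $\mu$ onto $\{\Lambda\le0\}$ and then onto $\mathcal M$. This decreases $\|\mu-\mu^*\|^2$ by at least $\zeta^2/\|\Lambda\|^2=n^{-O(\kappa)}$. Rounding the intermediate point to $O(\kappa\log n)$ bits per coordinate retains half of this decrease, and makes the second projection a rational convex quadratic programme. A correct guess therefore permits only $n^{O(\kappa)}$ updates. We abandon a guess that exceeds this number.

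By Proposition 3.5, each run stops or updates with probability at least $1/2$. The total expected time is thus $m^{O(1)}n^{O(\kappa)}$. The best candidate has ratio at most $2\alpha$. Taking $\delta=\min\{n^{-\epsilon/11},\ell^{-3}\}$ proves the first claim, and $\delta=\ell^{-3}$ proves the second. ∎

### Proof of Theorem 3.7

Use the instances of Section 4. The penalty $\phi_i(A)$ is the minimum, over $C$ in the chain $\emptyset\subset R_i\subset[b]$, of $|A\triangle C|$ plus a constant depending on $C$. We have

$$|A\triangle C|+|A'\triangle C'|\ge|(A\cap A')\triangle(C\cap C')|+|(A\cup A')\triangle(C\cup C')|.$$

On a chain, $\{C\cap C',C\cup C'\}=\{C,C'\}$. Hence $\phi_i$ is submodular. The term $|S_i\setminus S_{i+1}|$ is a directed cut function, so all planted functions are non-negative and submodular.

Put $\eta=e^{-n/K^3}\ge e^{-2b/K^2}$. By Hoeffding's inequality, with probability at least $1-(K+1)\eta$, we have $|R_i\setminus R_{i+1}|\le2b/K$ for all $0\le i\le K$. Call this event $\mathcal E$. On $\mathcal E$, every planted function is at most $4/K$ at $R$. Thus $R$, together with the constant scenario $f_{K+1}$, is a saddle point of value $4/K$.

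For fixed $A$ and $i$, the quantity $|A\triangle R_i|$ is a sum of $b$ independent indicators. Its mean is a convex combination of $|A|$ and $b-|A|$, and so is at least $\phi(A)$. Hoeffding's inequality gives $\Pr(\phi_i(A)\ne\phi(A))\le\eta$.

Fix the algorithm's random choices and run it on the unplanted instance (6). Except with probability $(M+1)K\eta$, the planted instance agrees with (6) on every query and on the output. The algorithm then returns the same set on the planted instance, and its cost is at least $1$. On $\mathcal E$, success requires cost below $1$. Therefore

$$\tfrac12\big(1-(K+1)\eta\big)\le(M+1)K\eta.$$

This implies $(M+2)(K+1)\eta\ge1/2$, which is the stated bound. ∎
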